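\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bU}{\mathbf U}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\de}{\mathrm d}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
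\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title[Direct and recursive relaxation of hierarchies]{Direct and recursive relaxation for hierarchical structured deformations with any number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The energy of a hierarchical structured deformation with $L$ submacroscopic levels can be defined by relaxing an initial energy directly, or by the recursive procedure of Barroso, Matias, Morandotti, Owen, and Zappale. For bulk densities with growth $p>1$ we prove two results. (i) For every $L$, the direct relaxation has an integral representation whose bulk density is given by a single cell problem without jumps. For $L\geq3$ the answer depends on whether the partial limits of the gradients may be singular measures, and we compute it in both cases. (ii) When singular partial limits are excluded and $L\geq2$, the recursive energy equals the direct relaxation if and only if the quasiconvex envelope of the initial bulk density is convex. The largest gap between the two densities is determined up to a factor that tends to one exponentially in $L$. Explicit examples illustrate both results.
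\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A body can change its shape through smooth distortions and through slips and separations that are too fine to be seen individually. The structured deformations of Del Piero and Owen \cite{DPO} keep track of both mechanisms by pairing the macroscopic deformation $g$ with a tensor field $G$ that records the smooth part; the remainder $\nabla g-G$ is due to the \emph{disarrangements}. Choksi and Fonseca \cite{CF} assigned an energy to $(g,G)$ by relaxing a functional of the form
\begin{equation}\label{E}
E(u)\coloneqq\int_\Omega W(x,\nabla u)\,\de x+\int_{\Omega\cap S_u}\psi(x,[u],\nu_u)\,\de\cH^{N-1},\qquad u\in SBV(\Omega;\R^d),
\end{equation}
along sequences such that $u_n\to g$ and $\nabla u_n\wto G$. Two-level models with more general surface terms are studied in \cite{DF}.

In the hierarchical theory of Deseri and Owen \cite{DO}, disarrangements occur at $L$ submacroscopic levels, and the state of the body is a tuple $(g,G_1,\dots,G_L)$. The variational study of these objects was begun by Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ}. They approximated each tuple by a multi-indexed family $\{u_{n_1,\dots,n_L}\}$, and in their main result \cite[Theorem~3.4]{BMMOZ} they showed, for bulk densities with growth $p>1$, that a \emph{recursive energy} $E^\rec_L$ is well defined. It is obtained by applying the Choksi--Fonseca cell formulas $L$ times, each time freezing the fields of the finer levels. In \cite[Section~4]{BMMOZ} they asked whether the \emph{direct relaxation}
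\begin{equation}\label{direct}
\inf\Big\{\liminf_{n_1\to\infty}\cdots\liminf_{n_L\to\infty}E(u_{n_1,\dots,n_L}):\ \{u_{n_1,\dots,n_L}\}\text{ converges to }(g,G_1,\dots,G_L)\Big\}
\end{equation}
is an integral functional, how its densities depend on the fields, and how it is related to $E_L^\rec$.

The closest work on these questions is \cite{BMMOZ2}, by the same authors, from which we take the reading of the lower limit in \eqref{direct} as an iterated one. It builds on the global method for multi-level functionals of \cite{BMZ,BMZ2}. For $L=2$ and Carath\'eodory $W$, it identifies \eqref{direct} with two successive relaxations in which no field is frozen, and represents it through asymptotic cell formulas. The case $L=3$ is illustrated in an appendix. It is also observed there that \eqref{direct} does not exceed $E^\rec_L$, and that the two coincide in an example with convex~$W$.

\smallskip

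Here we answer the three questions for every $L$. Let $\Phi(x,\cdot)$ be the subadditive envelope of $\psi$ introduced by \v Silhav\'y \cite{S}. If all partial limits of the gradients in \eqref{direct} are required to be functions, we prove (Theorem~\ref{thm_direct}) that \eqref{direct} has surface density $\Phi(x,[g]\otimes\nu_g)$ and bulk density
\begin{equation}\label{introH}
H_L^\ac(x,B_0,\dots,B_L)=\inf\int_Q\Big(W(x,U_L(y))+\sum_{\ell=1}^L\Phi\big(x,U_{\ell-1}(y)-U_\ell(y)\big)\Big)\,\de y .
\end{equation}
In this formula $U_0=B_0+\nabla\varphi$ with $\varphi\in W_0^{1,1}(Q;\R^d)$, and $U_\ell$ has average $B_\ell$. The weak-* convergence proposed in \cite[Section~4]{BMMOZ} also allows the partial limits to be singular measures. Theorem~\ref{thm_direct} covers this case as well: the $L$ disarrangement tensors in \eqref{introH} are then replaced by $2^{L-1}$ tensors, and for $L\geq3$ one obtains a different, smaller functional.

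Our second result (Theorem~\ref{thm_comp}) identifies the functional with density \eqref{introH} as the lower semicontinuous envelope of $E^\rec_L$. For $L\geq2$, the two coincide \emph{if and only if the quasiconvex envelope of $W(x,\cdot)$ is convex for a.e.~$x$}, whatever the surface density. The theorem also bounds the largest gap between the densities from both sides, and the bounds merge as $L\to\infty$. In particular, the recursive energy generated by $W=\operatorname{dist}^2(\cdot,SO(N))$, $N\geq2$, is not lower semicontinuous.

Both proofs pass through an auxiliary relaxation problem for Sobolev maps coupled with integrable fields. Envelopes of the type \eqref{introH} are known from models of elastic strain coupled with chemical composition \cite{FKP,CZ}. A related reformulation for two levels and linear growth appears in \cite[Theorem~6.1]{KKMZ}, a paper that also introduced measure-valued structured deformations. We use the blow-up method of \cite{FM} for the lower bound, and staircase constructions in the spirit of \cite{A,CF,S} for the upper bound. As in \cite[Theorem~3.4]{BMMOZ}, we take $p>1$; the case $p=1$, which the framework of \cite{BMMOZ2} allows, is not treated.

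\smallskip

Section~\ref{sec_prel} contains the assumptions and the solution of the auxiliary problem. In Section~\ref{sec_hier} we prove the two main theorems and give examples. Section~\ref{sec_concl} discusses the results and some remaining questions.

\subsection{Notation}
Throughout the paper,
\begin{itemize}
\item $\Omega\subset\R^N$ is a bounded open set, $Q\coloneqq(-\frac12,\frac12)^N$, $\X\coloneqq\R^{d\times N}$, and $1<p<\infty$;
\item $\cM$ is the space of finite $\X$-valued Radon measures on $\Omega$, with the weak-* convergence of the dual of $C_0(\Omega;\X)$; we write $L^q$ for $L^q(\Omega;\X)$ and regard $L^1$ as a subspace of $\cM$;
\item $\mu=\mu^a\cL^N+\mu^s$ is the Lebesgue decomposition of a measure $\mu$;
\item $\int_\Omega\Psi(x,\mu)\coloneqq\int_\Omega\Psi(x,\frac{\de\mu}{\de m})\,\de m$ when $\Psi(x,\cdot)$ is positively $1$-homogeneous, where $m$ is any finite positive measure with $|\mu|\ll m$;
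\item for $BV$ and $SBV$ functions we follow \cite{AFP}, and $S(u)$ denotes the surface integral in \eqref{E};
\item $HSD_L^p(\Omega)\coloneqq SBV(\Omega;\R^d)\times(L^p)^L$;
\item $W^{**}$ and $QW$ are the convex and quasiconvex envelopes of $W$ in the matrix variable;
\item $C$ is a positive constant whose value can vary.
\end{itemize}

\section{Preliminaries on structured deformations}\label{sec_prel}

We first fix the class of densities and prove an approximation lemma with optimal interfacial energy. We then solve the auxiliary relaxation problem. Its outcome, Proposition~\ref{prop_upper} and Theorem~\ref{thm_lsc}, allows us to argue by induction on the number of levels in Section~\ref{sec_hier}.

\subsection{Energy densities and approximation}

\begin{definition}[Admissible densities]\label{def_adm}
A pair of functions $W\colon\Omega\times\X\to[0,+\infty)$ and $\psi\colon\Omega\times\R^d\times\Sph\to[0,+\infty)$ is \emph{admissible} if there are constants $c_0,C_0>0$ and a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that, for all values of the variables,
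\begin{enumerate}
\item $W$ is a Carath\'eodory function and $c_0|A|^p-1/c_0\leq W(x,A)\leq C_0(1+|A|^p)$;
\item $\psi$ is continuous, positively $1$-homogeneous in $\lambda$, and $\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)$;
\item $c_0|\lambda|\leq\psi(x,\lambda,\nu)\leq C_0|\lambda|$;
\item $|\psi(x,\lambda,\nu)-\psi(x',\lambda,\nu)|\leq\omega(|x-x'|)|\lambda|$.
\end{enumerate}
\end{definition}

Every pair in the class $\ED(p)$ of \cite[Definition~2.5]{BMMOZ} is admissible. That class requires in addition that $W$ have a modulus of continuity in $x$ and be $p$-Lipschitz in $A$, and that $\psi$ be subadditive in $\lambda$.

Following \cite{S}, we set
\begin{equation}\label{Phi}
\Phi(x,M)\coloneqq\inf\Big\{\sum_{i=1}^m\psi(x,\lambda_i,\nu_i):\ m\in\N,\ \sum_{i=1}^m\lambda_i\otimes\nu_i=M\Big\}.
\end{equation}
The function $\Phi(x,\cdot)$ is sublinear (that is, subadditive and positively $1$-homogeneous), it satisfies $\Phi(x,\lambda\otimes\nu)\leq\psi(x,\lambda,\nu)$, and
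\begin{equation}\label{Phiprop}
c_0|M|\leq\Phi(x,M)\leq\sqrt N C_0|M|,\qquad\Phi(x,M)\leq\Big(1+\frac{\omega(|x-x'|)}{c_0}\Big)\Phi(x',M).
\end{equation}

The next lemma combines the ideas of \cite[Theorem~3]{A} and \cite{S}.

\begin{lemma}\label{lem_stair}
For every $Z\in L^1$ and $\eta>0$ there exists $w\in SBV(\Omega;\R^d)$ such that
\[
\nabla w=-Z,\qquad\|w\|_{L^1}\leq\eta,\qquad S(w)\leq\int_\Omega\Phi(x,Z)\,\de x+\eta.
\]
If $\Omega=Q$, then $w$ can be taken with zero trace on $\partial Q$.
\end{lemma}

\begin{proof}
Suppose first that $Z=\sum_jM_j\mathbf 1_{Q_j}$ is a step function, with finitely many disjoint open cubes $Q_j\Subset\Omega$. Subdividing the cubes and using \eqref{Phi} at their centres, we obtain from Definition~\ref{def_adm}(3)--(4) and \eqref{Phiprop} finite decompositions $M_j=\sum_i\lambda_{ij}\otimes\nu_{ij}$ with
\begin{equation}\label{stair1}
\sum_{i,j}\int_{Q_j}\psi(x,\lambda_{ij},\nu_{ij})\,\de x<\int_\Omega\Phi(x,Z)\,\de x+\eta.
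\end{equation}
Choose distinct numbers $a_i\in(0,\frac12)$, let $\langle t\rangle$ be the fractional part of $t$, and put
\[
w_n(x)\coloneqq-\frac1n\sum_{i,j}\mathbf 1_{Q_j}(x)\,\langle n\,x\cdot\nu_{ij}+a_i\rangle\,\lambda_{ij}.
\]
Then $w_n$ has compact support, $\nabla w_n=-Z$, and $\|w_n\|_{L^\infty}=O(1/n)$. In particular, the jumps on the boundaries of the cubes have energy $O(1/n)$. Inside $Q_j$, the function $w_n$ jumps by $\lambda_{ij}/n$ across the hyperplanes $\{n\,x\cdot\nu_{ij}+a_i\in\mathbb Z\}$, which have normal $\nu_{ij}$ and spacing $1/n$. By the choice of the $a_i$, no hyperplane occurs for two values of $i$. Hence $S(w_n)$ tends to the left-hand side of \eqref{stair1}, and we take $w=w_n$ with $n$ large.

For the general case we note that for every $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{almostsub}
\psi(x,\lambda+\lambda',\nu)\leq(1+\delta)\psi(x,\lambda,\nu)+C_\delta|\lambda'|.
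\end{equation}
Indeed, $\psi$ is uniformly continuous on $\Omega\times\{|\lambda|\leq2\}\times\Sph$, by Definition~\ref{def_adm}(2),(4) and the boundedness of $\Omega$. By homogeneity and coercivity, this gives \eqref{almostsub} when $|\lambda'|/|\lambda|$ is below a threshold depending on $\delta$. Otherwise \eqref{almostsub} follows from the upper bound on $\psi$.

Given $s>0$, write $Z=\sum_{k\geq0}Z_k$ in $L^1$, with step functions $Z_k$ such that $\sum_{k\geq1}\|Z_k\|_{L^1}\leq s$. Let $w^k$ be the function constructed above for $Z_k$, with $2^{-k}s$ in place of $\eta$. Since $\|w^k\|_{BV}\leq C(\|Z_k\|_{L^1}+2^{-k}s)$, the series $w\coloneqq\sum_kw^k$ converges in the $BV$ norm. Thus $w\in SBV(\Omega;\R^d)$, $\nabla w=-Z$, $\|w\|_{L^1}\leq2s$, and $w$ has zero trace if $\Omega=Q$. By \eqref{almostsub},
\[
S(w)\leq(1+\delta)S(w^0)+C_\delta|D^s(w-w^0)|(\Omega)\leq(1+\delta)\Big(\int_\Omega\Phi(x,Z)\,\de x+Cs\Big)+CC_\delta s.
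\]
It remains to choose $\delta$, and then $s$, small.
\end{proof}

\subsection{An auxiliary relaxation problem}

For $L\geq1$ we introduce two sets of \emph{labels},
\begin{align*}
\Sigma_L^*&\coloneqq\{\sigma=(\sigma_0,\dots,\sigma_L)\in\{0,1\}^{L+1}:\sigma_0=1,\ \sigma_L=0\},\\
\Sigma_L^\ac&\coloneqq\{\sigma\in\Sigma_L^*:\sigma_0\geq\sigma_1\geq\dots\geq\sigma_L\}.
\end{align*}
A label describes a portion of the jumps of the finest approximating maps: $\sigma_\ell=1$ means that this portion appears in the absolutely continuous part of the derivative at level $\ell$. From now on $\#$ stands for either $*$ or $\ac$. For $\bB=(B_0,\dots,B_L)\in\X^{L+1}$ let
\begin{equation}\label{Psi}
\Psi_L^\#(x,\bB)\coloneqq\min\Big\{\sum_{\sigma\in\Sigma_L^\#}\Phi(x,Z_\sigma):\ B_\ell=B_L+\sum_{\sigma\in\Sigma_L^\#}\sigma_\ell Z_\sigma\ \text{ for }0\leq\ell\leq L\Big\}.
\end{equation}
For $\#=\ac$ the constraints have exactly one solution, in which the label with $\ell$ ones carries $B_{\ell-1}-B_\ell$. For $\#=*$ we may group the labels according to the value of $\sigma_\ell$. This gives
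\begin{equation}\label{Psibounds}
\begin{split}
\max_{0\leq\ell\leq L}\big(\Phi(x,B_0-B_\ell)+\Phi(x,B_\ell-B_L)\big)&\leq\Psi_L^*(x,\bB)\\
&\leq\Psi_L^\ac(x,\bB)=\sum_{\ell=1}^L\Phi(x,B_{\ell-1}-B_\ell).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{Psijump}
\Psi_L^\#(x,M,0,\dots,0)=\Phi(x,M).
\end{equation}
The function $\Psi_L^\#(x,\cdot)$ is sublinear, hence Lipschitz continuous uniformly in $x$, and it inherits the second inequality in \eqref{Phiprop}.

Let $\cT_L$ be the space of fields $\bxi=(\nabla\varphi,\xi_1,\dots,\xi_L)$, where $\varphi\in W_0^{1,1}(Q;\R^d)$, each $\xi_\ell\in L^1(Q;\X)$ has zero average, and $\xi_L\in L^p(Q;\X)$. We define
\begin{equation}\label{H}
\begin{split}
f_L^\#(x,\bB)&\coloneqq W(x,B_L)+\Psi_L^\#(x,\bB),\\
H_L^\#(x,\bB)&\coloneqq\inf_{\bxi\in\cT_L}\int_Qf_L^\#(x,\bB+\bxi(y))\,\de y.
\end{split}
\end{equation}
For $\#=\ac$ this is \eqref{introH}. The integral is continuous on $\cT_L$ with the norm of $(L^1)^L\times L^p$. The infimum can therefore be restricted to a fixed dense sequence $\bxi^i=(\nabla\varphi^i,\xi_1^i,\dots,\xi_L^i)$, $i\geq0$, with $\varphi^i$ and $\xi^i_\ell$ of class $C_c^\infty(Q)$ and $\bxi^0=0$. Thus $H_L^\#$ is a countable infimum of Carath\'eodory functions, and its compositions with measurable fields are measurable. Jensen's inequality and the choice $\xi_1=\dots=\xi_L=\nabla\varphi$ show that
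\begin{equation}\label{sandwich}
W^{**}(x,B_L)+\Psi_L^\#(x,\bB)\leq H_L^\#(x,\bB)\leq QW(x,B_L)+\Psi_L^\#(x,\bB).
\end{equation}

We work in the spaces
\[
\cX_L\coloneqq L^1(\Omega;\R^d)\times\cM^L,\qquad\cZ_L\coloneqq BV(\Omega;\R^d)\times\cM^{L-1}\times L^p.
\]
Convergence $z_n\to z$ in $\cX_L$ means strong convergence of the first component and weak-* convergence of the others. We call $z$ \emph{regular} if it belongs to $W^{1,1}(\Omega;\R^d)\times(L^1)^{L-1}\times L^p$. For $z=(g,G_1,\dots,G_L)\in\cZ_L$ we write $\bG\coloneqq(Dg,G_1,\dots,G_L)$ and set
\begin{align}
F_L^\#(z)&\coloneqq\int_\Omega W(x,G_L)\,\de x+\int_\Omega\Psi_L^\#(x,\bG)=\int_\Omega f_L^\#(x,\bG^a)\,\de x+\int_\Omega\Psi_L^\#(x,\bG^s),\notag\\
J_L^\#(z)&\coloneqq\int_\Omega H_L^\#(x,\bG^a)\,\de x+\int_\Omega\Psi_L^\#(x,\bG^s).\label{J}
\end{align}
Both functionals are set equal to $+\infty$ on $\cX_L\setminus\cZ_L$. In the rest of this section we omit $L$ and $\#$ from the densities and the functionals. By \eqref{Psibounds} and \eqref{sandwich},
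\begin{equation}\label{coerc}
F(z)\geq J(z)\geq\frac1C\big(|\bG|(\Omega)+\|G_L\|_{L^p}^p\big)-C.
\end{equation}
A countable dense subset of $C_0(\Omega;\X)$ gives a metric on $\cX_L$ that induces the above convergence on sets where the measures are bounded. By \eqref{coerc}, we may therefore use diagonal arguments on sublevel sets of $J$.

\begin{lemma}\label{lem_smooth}
For every $z\in\cZ_L$ there are regular $z_n=(g_n,G_{1,n},\dots,G_{L,n})\to z$ such that $\limsup_nF(z_n)\leq F(z)$, and $G_{\ell,n}=G_\ell$ for each $\ell\geq1$ with $G_\ell\in L^1$.
\end{lemma}

\begin{proof}
Let $\{\Omega_i\}_{i\geq1}$ be a locally finite cover of $\Omega$ by open sets $\Omega_i\Subset\Omega$, with a partition of unity $\theta_i\in C_c^\infty(\Omega_i;[0,1])$. Choose mollifiers $\rho_{i,n}$ of radius at most $1/n$ such that $\operatorname{supp}\theta_i+\operatorname{supp}\rho_{i,n}\subset\Omega_i$ and
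\[
\|\rho_{i,n}*h-h\|_{L^1}\leq2^{-i}/n\qquad\text{for }h=\theta_ig,\quad h=g\otimes\nabla\theta_i,\quad h=\theta_i\bG^a.
\]
Put $T_n\mu\coloneqq\sum_i\rho_{i,n}*(\theta_i\mu)$. Then $\|T_n\mu\|_{L^1}\leq|\mu|(\Omega)$, and $T_n\mu\wsto\mu$ because functions in $C_0$ are uniformly continuous. By sublinearity, Fubini's theorem, and the continuity estimate for $\Psi$ in $x$,
\begin{align*}
\int_\Omega\Psi(x,T_n\bG)\,\de x&\leq\sum_i\int_\Omega\int_\Omega\rho_{i,n}(x-x')\theta_i(x')\Psi\Big(x,\frac{\de\bG}{\de|\bG|}(x')\Big)\,\de x\,\de|\bG|(x')\\
&\leq\Big(1+\frac{\omega(1/n)}{c_0}\Big)\int_\Omega\Psi(x,\bG).
\end{align*}
Let $g_n\coloneqq T_ng$ and $G_{\ell,n}\coloneqq G_\ell^a+T_nG_\ell^s$. Then $g_n\to g$ in $L^1$ and, since $\sum_i\nabla\theta_i=0$, we have $\|(\nabla g_n,G_{1,n},\dots,G_{L,n})-T_n\bG\|_{L^1}\to0$. The conclusion follows because $G_{L,n}=G_L$ and $\Psi(x,\cdot)$ is Lipschitz.
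\end{proof}

\begin{proposition}[Approximation by regular states]\label{prop_upper}
For every $z\in\cZ_L$ and $\eta>0$ there are regular $z_n\to z$ with $\sup_nF(z_n)\leq J(z)+\eta$. Moreover, $\{G_{\ell,n}-G_\ell\}_n$ is bounded in $L^\infty$ for each $\ell\geq1$ with $G_\ell\in L^1$.
\end{proposition}

\begin{proof}
Let $h_i(x)\coloneqq\int_Qf(x,\bG^a(x)+\bxi^i(y))\,\de y$. These functions are integrable and $\inf_ih_i=H(\cdot,\bG^a)$. Hence there are $m\in\N$ and a measurable partition $P_0,\dots,P_m$ of $\Omega$ such that
\[
\sum_{i=0}^m\int_{P_i}h_i\,\de x\leq\int_\Omega H(x,\bG^a)\,\de x+\frac\eta4.
\]
Put $R\coloneqq1+\max_{i\leq m}\|\bxi^i\|_{L^\infty}$ and $b(x)\coloneqq\max_{|\bB|\leq R}f(x,\bG^a(x)+\bB)$, so that $b$ is integrable. Choose compact sets $K_i\subset P_i$ with $\int_{\Omega\setminus\bigcup K_i}b\,\de x\leq\eta/4$. Then choose $\theta_i\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\theta_i=1$ near $K_i$. Extend $\varphi^i$ and $\xi_\ell^i$ periodically, and define $\tilde z_j$ by
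\[
\tilde g_j\coloneqq g+\frac1j\sum_{i=0}^m\theta_i\,\varphi^i(j\,\cdot),\qquad\tilde G_{\ell,j}\coloneqq G_\ell+\sum_{i=0}^m\theta_i\,\xi_\ell^i(j\,\cdot).
\]
Then $\tilde z_j\to z$ and the singular parts are unchanged. The bulk integrand of $F(\tilde z_j)$ equals $f(x,\bG^a(x)+\bxi^i(jx))$ on $K_i$, and for large $j$ it is at most $b$ on all of $\Omega$. The function $(x,y)\mapsto f(x,\bG^a(x)+\bxi^i(y))$ is continuous and periodic in $y$ and is dominated by $b(x)$. By the Riemann--Lebesgue lemma for such functions, the integral over $K_i$ tends to $\int_{K_i}h_i\,\de x$. Thus $\limsup_jF(\tilde z_j)\leq J(z)+\eta/2$. We apply Lemma~\ref{lem_smooth} to each $\tilde z_j$, take a diagonal sequence, and discard finitely many terms.
\end{proof}

\begin{theorem}[Lower semicontinuity]\label{thm_lsc}
If $z_n\to z$ in $\cX_L$, then $J(z)\leq\liminf_nJ(z_n)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_upper} and a diagonal argument, it suffices to prove that $J(z)\leq\lim_nF(z_n)$ when the $z_n$ are regular and the limit exists and is finite. By \eqref{coerc}, $z\in\cZ_L$ and $\bG_n\wsto\bG$. Along a subsequence,
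\[
f(\cdot,\bG_n)\cL^N\wsto\mu,\qquad(1+|\bG_n|+|G_{L,n}|^p)\cL^N\wsto\tau,
\]
with $\mu\leq C\tau$ and $\mu(\Omega)\leq\lim_nF(z_n)$. Reshetnyak's theorem \cite[Theorem~2.38]{AFP} gives $\int_\Omega\theta\,\de\mu\geq\int_\Omega\theta(x)\Psi(x,\bG)$ for all nonnegative $\theta\in C_c(\Omega)$. Hence $\mu^s(\Omega)\geq\int_\Omega\Psi(x,\bG^s)$, and it remains to show that
\begin{equation}\label{blow}
\mu^a(x_0)\geq H(x_0,\bG^a(x_0))\qquad\text{for a.e. }x_0\in\Omega.
\end{equation}

\emph{Step 1: blow-up.} Write $\bB\coloneqq\bG^a(x_0)$ and $Q_r\coloneqq x_0+rQ$. For a.e.~$x_0$ we have, as $r\to0^+$,
\begin{gather}
r^{-N}\mu(Q_r)\to\mu^a(x_0),\quad r^{-N}\bG(Q_r)\to\bB,\quad r^{-N}|\tau-\tau^a(x_0)\cL^N|(Q_r)\to0,\notag\\
r^{-N-1}\int_{Q_r}|g(x)-g(x_0)-B_0(x-x_0)|\,\de x\to0,\notag\\
r^{-N}\int_{Q_r}\max_{|A|\leq t}|W(x,A)-W(x_0,A)|\,\de x\to0\qquad\text{for every }t\in\N.\label{LebW}
\end{gather}
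The second line is \cite[Theorem~3.83]{AFP}. The third is Lebesgue's differentiation theorem for the bounded measurable map $x\mapsto W(x,\cdot)$ with values in the separable Banach space $C(\{|A|\leq t\})$.

Fix such a point, put $T\coloneqq\tau^a(x_0)+1$, and let $\chi\in C_c^\infty(Q;[0,1])$. Choose $r_k\to0^+$ with $\tau(\partial Q_{r_k})=0$. If $n_k$ is large enough, the rescaled fields
\[
v_k(y)\coloneqq\frac{g_{n_k}(x_0+r_ky)-g(x_0)}{r_k},\qquad\bU_k(y)=(\nabla v_k,U_{1,k},\dots,U_{L,k})(y)\coloneqq\bG_{n_k}(x_0+r_ky)
\]
satisfy $v_k\to B_0y$ in $L^1(Q;\R^d)$ and, with $V_k\coloneqq U_{L,k}$,
\begin{gather*}
\int_Q\bU_k\,\de y\to\bB,\qquad\int_Qf(x_0+r_ky,\bU_k)\,\de y\to\mu^a(x_0),\\
\int_Q|V_k|^p\,\de y\leq T\ \text{ for large }k,\qquad\limsup_k\int_Q(1-\chi)|\nabla v_k|\,\de y\leq T\int_Q(1-\chi)\,\de y.
\end{gather*}
Below, constants may depend on $x_0$, but not on $\chi$, $t$, or $k$.

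\emph{Step 2: truncation of the finest field.} Let $R\coloneqq(2T)^{1/p}$, and let $t\geq R$ be an integer with $Tt^{1-p}<\frac12$. The matrices $e_k\coloneqq\int_{\{|V_k|\leq t\}}V_k\,\de y-B_L$ satisfy $\limsup_k|e_k|\leq Tt^{1-p}$. For large $k$ we have $\cL^N(\{|V_k|\leq R\})\geq\frac12$, so there is a set $A_k\subset\{|V_k|\leq R\}$ of measure $|e_k|$. Put
\[
\tilde V_k\coloneqq V_k\mathbf 1_{\{|V_k|\leq t\}}-\frac{e_k}{|e_k|}\mathbf 1_{A_k},
\]
omitting the last term if $e_k=0$. Then $\tilde V_k$ has average $B_L$ and $\limsup_k\|\tilde V_k-V_k\|_{L^1}\leq2Tt^{1-p}$. The set $\{|V_k|>t\}\cup A_k$ has measure at most $Tt^{-p}+|e_k|$, and on it $|\tilde V_k|\leq R+1$. Outside this set, $\tilde V_k=V_k$ and $|V_k|\leq t$. Since $W\geq0$, \eqref{LebW} yields
\begin{equation}\label{Wfreeze}
\int_QW(x_0,\tilde V_k)\,\de y\leq\int_QW(x_0+r_ky,V_k)\,\de y+Ct^{1-p}+o(1).
\end{equation}

\emph{Step 3: conclusion.} Define $\bxi_k\in\cT_L$ by
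\[
\varphi_k\coloneqq\chi\,(v_k-B_0y),\qquad\xi_{\ell,k}\coloneqq U_{\ell,k}-\int_QU_{\ell,k}\,\de y\quad(1\leq\ell<L),\qquad\xi_{L,k}\coloneqq\tilde V_k-B_L.
\]
Since $B_0+\nabla\varphi_k-\nabla v_k=(1-\chi)(B_0-\nabla v_k)+(v_k-B_0y)\otimes\nabla\chi$, we have
\[
\limsup_k\|\bB+\bxi_k-\bU_k\|_{L^1}\leq C\int_Q(1-\chi)\,\de y+Ct^{1-p}.
\]
We test \eqref{H} with $\bxi_k$ and use \eqref{Wfreeze}, the Lipschitz continuity of $\Psi(x_0,\cdot)$, and the inequality $\Psi(x_0,\cdot)\leq(1+o(1))\Psi(x_0+r_ky,\cdot)$. Letting $k\to\infty$, we get
\[
H(x_0,\bB)\leq\mu^a(x_0)+C\int_Q(1-\chi)\,\de y+Ct^{1-p}.
\]
Letting $t\to\infty$ and $\chi\uparrow1$ proves \eqref{blow}.
\end{proof}

\section{Hierarchical first-order structured deformations}\label{sec_hier}

We now show that the functionals $J_L^\#$ are the direct relaxations of $E$, and we compare them with the recursive energy.

\subsection{Direct relaxation}

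It is convenient to state the convergence of multi-indexed families by induction on the number of indices. The \emph{lift} of $z'=(\gamma,\Gamma_2,\dots,\Gamma_L)\in SBV(\Omega;\R^d)\times\cM^{L-1}$ is
\[
\widehat{z'}\coloneqq(\gamma,\nabla\gamma,\Gamma_2,\dots,\Gamma_L)\in\cX_L.
\]
A family with no indices is a single $SBV$ function, and converges to itself. We put $J_0^\#\coloneqq E$.

\begin{definition}\label{def_conv}
Let $L\geq1$. A family $\{u_{n_1,\dots,n_L}\}\subset SBV(\Omega;\R^d)$ \emph{$*$-converges} to $z\in\cX_L$ if
\begin{itemize}
\item[(i)] for every $n$, the family $\{u_{n,n_2,\dots,n_L}\}$ $*$-converges to some $z_n'\in SBV(\Omega;\R^d)\times\cM^{L-1}$;
\item[(ii)] $\widehat{z_n'}\to z$ in $\cX_L$.
\end{itemize}
We define \emph{$\ac$-convergence} by the same induction, requiring $z_n'\in SBV(\Omega;\R^d)\times(L^1)^{L-1}$. For $z\in HSD_L^p(\Omega)$ we define \emph{$p$-convergence} by the same induction, requiring the matrix components of $\widehat{z_n'}$ to converge weakly in $L^p$. The corresponding infima \eqref{direct} are denoted by $I_L^*(z)$, $I_L^\ac(z)$, and $I_L^p(z)$.
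\end{definition}

Unwinding the induction, $*$-convergence says that the iterated $L^1$ limit of the family is $g$, that the partial limits $g_{n_1,\dots,n_\ell}$ belong to $SBV$, and that $G_\ell$ is the iterated weak-* limit of $\nabla g_{n_1,\dots,n_\ell}$ (where $g_{n_1,\dots,n_L}=u_{n_1,\dots,n_L}$). Thus $*$-convergence and $p$-convergence are the two notions of \cite[Definition~3.2]{BMMOZ}. Clearly $I_L^*\leq I_L^\ac\leq I_L^p$.

\begin{lemma}\label{lem_lift}
Let $L\geq1$ and $z'\in SBV(\Omega;\R^d)\times\cM^{L-1}$. If $\#=\ac$, assume that $z'\in SBV(\Omega;\R^d)\times(L^1)^{L-1}$. Then $J_L^\#(\widehat{z'})\leq J_{L-1}^\#(z')$.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. If $L=1$, then $J_1^\#(\gamma,\nabla\gamma)\leq F_1^\#(\gamma,\nabla\gamma)\leq E(\gamma)$, because $\Phi(x,\lambda\otimes\nu)\leq\psi(x,\lambda,\nu)$.

Let $L\geq2$. Inserting a $1$ after the first entry of a label maps $\Sigma_{L-1}^\#$ into $\Sigma_L^\#$. Therefore
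\[
\Psi_L^\#(x,A,A,B_2,\dots,B_L)\leq\Psi_{L-1}^\#(x,A,B_2,\dots,B_L).
\]
Taking $\xi_1=\nabla\varphi$ in \eqref{H}, we get the same inequality between $H_L^\#$ and $H_{L-1}^\#$. This settles the absolutely continuous parts. If $\#=\ac$, both singular parts equal $\int_\Omega\Phi(x,D^s\gamma)$, by \eqref{Psijump}. If $\#=*$, we insert a $0$ instead of a $1$ and obtain
\[
\Psi_L^*(x,A,0,B_2,\dots,B_L)\leq\Psi_{L-1}^*(x,A,B_2,\dots,B_L)\qquad\text{whenever }B_L=0.
\]
This settles the singular parts, since $\Gamma_L^s=0$.
\end{proof}

\begin{theorem}[Integral representation of the direct relaxation]\label{thm_direct}
Let $p>1$, let $(W,\psi)$ be admissible, and let $L\geq1$. Then $I_L^*=J_L^*$ and $I_L^\ac=J_L^\ac$ on $\cZ_L$, and $I_L^p=I_L^\ac$ on $HSD_L^p(\Omega)$. In particular, if $g\in SBV(\Omega;\R^d)$, $G_1,\dots,G_{L-1}\in L^1$, and $G_L\in L^p$, then
\begin{equation}\label{rep}
\begin{split}
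I_L^\#(g,G_1,\dots,G_L)={}&\int_\Omega H_L^\#(x,\nabla g,G_1,\dots,G_L)\,\de x\\
&+\int_{\Omega\cap S_g}\Phi(x,[g]\otimes\nu_g)\,\de\cH^{N-1},
\end{split}
\end{equation}
with $H_L^\#$ given by \eqref{H}. None of the three infima changes if one requires in addition that $\sup_{n_1,\dots,n_L}\|\nabla u_{n_1,\dots,n_L}\|_{L^p}<+\infty$, as is done in \cite[Section~4]{BMMOZ}.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We show by induction on $L\geq0$ that the iterated lower limit of the energies of a family $\#$-converging to $z$ is at least $J_L^\#(z)$. For $L=0$ there is nothing to prove. For $L\geq1$ and $z\in\cX_L$, the induction hypothesis, Lemma~\ref{lem_lift}, and Theorem~\ref{thm_lsc} give
\[
\liminf_{n_1}\cdots\liminf_{n_L}E(u_{n_1,\dots,n_L})\geq\liminf_nJ_{L-1}^\#(z_n')\geq\liminf_nJ_L^\#(\widehat{z_n'})\geq J_L^\#(z).
\]

\emph{Upper bound.} We prove the following claim by induction on $L$, the case $L=0$ being trivial: for $z\in\cZ_L$ and $\eta>0$ there is a family that $\#$-converges to $z$ and satisfies
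\begin{equation}\label{claim}
\sup_{n_1,\dots,n_L}E(u_{n_1,\dots,n_L})\leq J_L^\#(z)+\eta,
\end{equation}
and which $p$-converges if $\#=\ac$ and $z\in HSD_L^p(\Omega)$. By the coercivity of $W$, \eqref{claim} implies the uniform $L^p$ bound on the gradients. The claim therefore completes the proof, \eqref{rep} being a consequence of \eqref{J} and \eqref{Psijump}.

Proposition~\ref{prop_upper} gives regular states $z_n=(v_n,U_{1,n},\dots,U_{L,n})\to z$ with $F_L^\#(z_n)\leq J_L^\#(z)+\eta/4$. Put $U_{0,n}\coloneqq\nabla v_n$ and $\bU_n\coloneqq(U_{0,n},\dots,U_{L,n})$. There are $Z_{\sigma,n}\in L^1$, $\sigma\in\Sigma_L^\#$, such that
\begin{equation}\label{select}
U_{\ell,n}=U_{L,n}+\sum_\sigma\sigma_\ell Z_{\sigma,n},\qquad\sum_\sigma\int_\Omega\Phi(x,Z_{\sigma,n})\,\de x\leq\int_\Omega\Psi_L^\#(x,\bU_n)\,\de x+\frac\eta4.
\end{equation}
Indeed, the solutions of the constraints in \eqref{Psi} are the sums of a particular solution, linear in $\bB$, and an element of a fixed linear space. At each $x$ we take the first element of a dense sequence in that space for which the minimum is attained up to $\eta/(4\cL^N(\Omega))$. The resulting fields are measurable, and they are integrable by \eqref{Phiprop}.

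We now turn into jumps the fields whose label has $\sigma_1=0$. For each such $\sigma$, Lemma~\ref{lem_stair} provides $w_{\sigma,n}\in SBV(\Omega;\R^d)$ with
\begin{equation}\label{wsigma}
\nabla w_{\sigma,n}=-Z_{\sigma,n},\qquad\|w_{\sigma,n}\|_{L^1}\leq\frac1n,\qquad S(w_{\sigma,n})\leq\int_\Omega\Phi(x,Z_{\sigma,n})\,\de x+\frac\eta{2^{L+1}}.
\end{equation}
If $\sigma_1=1$, let $w_{\sigma,n}\coloneqq0$. The measures $Dw_{\sigma,n}$ are bounded uniformly in $n$, so $Dw_{\sigma,n}\wsto0$. Define $z_n'=(\gamma_n,\Gamma_{2,n},\dots,\Gamma_{L,n})$ by
\[
\gamma_n\coloneqq v_n+\sum_\sigma w_{\sigma,n},\qquad\Gamma_{\ell,n}\coloneqq U_{\ell,n}+\sum_\sigma\sigma_\ell Dw_{\sigma,n}\quad(2\leq\ell\leq L).
\]
By \eqref{select}, $\nabla\gamma_n=U_{L,n}+\sum_\sigma\sigma_1Z_{\sigma,n}=U_{1,n}$. Hence $\widehat{z_n'}\to z$. We next check that
\begin{equation}\label{onestep}
J_{L-1}^\#(z_n')\leq F_L^\#(z_n)+\frac\eta2\leq J_L^\#(z)+\frac{3\eta}4.
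\end{equation}
If $L=1$, there is only one label, $E(\gamma_n)=\int_\Omega W(x,U_{1,n})\,\de x+S(w_{\sigma,n})$, and \eqref{onestep} follows from \eqref{select} and \eqref{wsigma}. If $L\geq2$, put $\zeta_{\sigma,n}\coloneqq Z_{\sigma,n}+Dw_{\sigma,n}$. This measure equals $Z_{\sigma,n}$ if $\sigma_1=1$ and $D^sw_{\sigma,n}$ if $\sigma_1=0$. Moreover,
\[
\Gamma_{L,n}=U_{L,n},\qquad D\gamma_n=\Gamma_{L,n}+\sum_\sigma\zeta_{\sigma,n},\qquad\Gamma_{\ell,n}=\Gamma_{L,n}+\sum_\sigma\sigma_\ell\zeta_{\sigma,n}.
\]
Deleting the entry $\sigma_1$ maps $\Sigma_L^\#$ into $\Sigma_{L-1}^\#$. Adding up the $\zeta_{\sigma,n}$ whose labels have the same image, and taking densities with respect to a common dominating measure, we obtain competitors in \eqref{Psi} for $\Psi_{L-1}^\#$. By the subadditivity of $\Phi$,
\[
J_{L-1}^\#(z_n')\leq F_{L-1}^\#(z_n')\leq\int_\Omega W(x,U_{L,n})\,\de x+\sum_\sigma\int_\Omega\Phi(x,\zeta_{\sigma,n}).
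\]
Since $\int_\Omega\Phi(x,D^sw)\leq S(w)$, \eqref{onestep} again follows from \eqref{select} and \eqref{wsigma}.

For each $n$, let $\{u_{n,n_2,\dots,n_L}\}$ be the family given by the induction hypothesis for $z_n'$ and $\eta/4$. The whole family $*$-converges to $z$ and satisfies \eqref{claim}. If $\#=\ac$, the only label with $\sigma_1=0$ is $(1,0,\dots,0)$. Thus $\Gamma_{\ell,n}=U_{\ell,n}\in L^1$, and the family $\ac$-converges. If moreover $z\in HSD_L^p(\Omega)$, then the $U_{\ell,n}$, $\ell\geq1$, are bounded in $L^p$ by Proposition~\ref{prop_upper}. Hence $z_n'\in HSD_{L-1}^p(\Omega)$, $U_{\ell,n}\wto G_\ell$ in $L^p$, and the family $p$-converges.
\end{proof}

\subsection{Comparison with the recursive relaxation}

In this subsection $(W,\psi)\in\ED(p)$, the class for which the recursion of \cite[Section~3.2]{BMMOZ} is defined. We recall it, listing the matrices from the coarsest level to the finest. Let $W_0\coloneqq W$, $\psi_0\coloneqq\psi$, and, for $k\geq1$,
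\begin{equation}\label{Wk}
\begin{split}
W_k(x,B_0,\dots,B_k)\coloneqq\inf\Big\{&\int_QW_{k-1}(x,\nabla u(y),B_2,\dots,B_k)\,\de y\\
&+\int_{Q\cap S_u}\psi_{k-1}(x,[u](y),\nu_u(y))\,\de\cH^{N-1}(y)\Big\}.
\end{split}
\end{equation}
The infimum is over $u\in SBV(Q;\R^d)$ with trace $B_0y$ on $\partial Q$, $\nabla u\in L^p(Q;\X)$, and $\int_Q\nabla u\,\de y=B_1$. The number $\psi_k(x,\lambda,\nu)$ is the infimum of the surface integral in \eqref{Wk}, taken on a unit cube with two faces orthogonal to $\nu$, among maps with $\nabla u=0$ and the same trace as $\lambda\mathbf 1_{\{y\cdot\nu\geq0\}}$. By \cite[Theorem~3.4]{BMMOZ}, the energy
\[
E_L^\rec(g,G_1,\dots,G_L)\coloneqq\int_\Omega W_L(x,\nabla g,G_1,\dots,G_L)\,\de x+\int_{\Omega\cap S_g}\psi_L(x,[g],\nu_g)\,\de\cH^{N-1},
\]
called $E_1$ there, is well defined on $HSD_L^p(\Omega)$.

We use two known facts. First, $\psi_1(x,\lambda,\nu)=\Phi(x,\lambda\otimes\nu)$ by \cite[Theorem~2.3]{S}. Jensen's inequality and the competitor $\lambda\mathbf 1_{\{y\cdot\nu\geq0\}}$ then give
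\begin{equation}\label{psik}
\psi_k(x,\lambda,\nu)=\Phi(x,\lambda\otimes\nu)\qquad\text{for all }k\geq1.
\end{equation}
Second, $W_1(x,A,B)$ is the least lower limit of the energy on $Q$, with densities frozen at $x$, along sequences with $u_n\to Ay$ in $L^1$ and $\nabla u_n\wto B$ in $L^p$; see \cite[Proposition~3.1]{CF} and \cite[Proposition~2.7]{BMMOZ}. Theorem~\ref{thm_direct} with $L=1$ and $\Omega=Q$ therefore gives
\begin{equation}\label{W1}
W_1=H_1^*=H_1^\ac\eqqcolon H_1.
\end{equation}

The comparison is governed by the function
\[
\Lambda(x,B)\coloneqq H_1(x,B,B)-W^{**}(x,B),
\]
which satisfies $0\leq\Lambda\leq QW-W^{**}$ by \eqref{sandwich}. In the next two lemmas $x$ is fixed and omitted. The subadditivity of $\Phi$ and \eqref{H} give
\begin{equation}\label{H1prop}
H_1(A,B)\leq H_1(A',B)+\Phi(A-A'),\qquad H_k^\ac(A,B,\dots,B)=H_1(A,B),
\end{equation}
where for the inequality ``$\leq$'' in the second formula one takes $\xi_1=\dots=\xi_k$.

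\begin{lemma}\label{lem_rec}
For $k\geq1$ and $\bB=(B_0,\dots,B_k)$,
\begin{gather}
H_k^\ac(\bB)\leq W_k(\bB)\leq\Phi(B_0-B_1)+W_{k-1}(B_1,\dots,B_k),\label{rec1}\\
W_k(\bB)\geq\Phi(B_0-B_1)+\inf_{A\in\X}W_{k-1}(A,B_2,\dots,B_k).\label{rec2}
\end{gather}
\end{lemma}

\begin{proof}
We have $\Phi(\lambda\otimes\nu)\leq\psi_{k-1}(\lambda,\nu)\leq\psi(\lambda,\nu)$. For the upper bound in \eqref{rec1}, test \eqref{Wk} with $u=B_0y+w$, where $w$ is given by Lemma~\ref{lem_stair} on $Q$ for $Z=B_0-B_1$. Every competitor in \eqref{Wk} satisfies $D^su(Q)=B_0-B_1$, so Jensen's inequality gives \eqref{rec2}.

The lower bound in \eqref{rec1} holds for $k=1$ by \eqref{W1}. Assume it for $k-1$, and let $u$ be a competitor in \eqref{Wk}. Extend $\phi\coloneqq u-B_0y$ periodically; no new jumps appear, as $\phi$ has zero trace. For odd $j$ put $u_j(y)\coloneqq B_0y+\phi(jy)/j$ and $z_j'\coloneqq(u_j,B_2,\dots,B_k)$. Then $\widehat{z_j'}\to(B_0y,B_1,\dots,B_k)$. Theorem~\ref{thm_lsc} and Lemma~\ref{lem_lift}, applied on $Q$ to the frozen densities, yield
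\[
H_k^\ac(\bB)\leq\liminf_jJ_{k-1}^\ac(z_j')=\int_QH_{k-1}^\ac(\nabla u,B_2,\dots,B_k)\,\de y+\int_Q\Phi(D^su).
\]
By the induction hypothesis, the right-hand side is at most the energy of $u$ in \eqref{Wk}.
\end{proof}

\begin{lemma}\label{lem_defect}
For every $B\in\X$,
\begin{itemize}
\item[(i)] $\inf_{A\in\X}\big(H_1(A,B)-\Phi(A-B)\big)=W^{**}(B)$;
\item[(ii)] $\Lambda(B)=0$ if and only if $QW(B)=W^{**}(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The inequality ``$\geq$'' is in \eqref{sandwich}. Given $\eta>0$, choose a simple function $\xi$ with zero average and $\int_QW(B+\xi)\,\de y\leq W^{**}(B)+\eta$. Let $M$ be a point at which the convex function $\Phi$ is differentiable. Testing \eqref{H} with $(0,\xi)$, we find for $t>0$
\[
H_1(B+tM,B)-\Phi(tM)\leq W^{**}(B)+\eta+\int_Qt\big(\Phi(M-\xi/t)-\Phi(M)\big)\,\de y.
\]
As $t\to\infty$, the last integral tends to $-\nabla\Phi(M):\int_Q\xi\,\de y=0$.

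(ii) One implication follows from $0\leq\Lambda\leq QW-W^{**}$. Suppose that $\Lambda(B)=0$. Then there are $\varphi_n$ and $\xi_n$ of class $C_c^\infty(Q)$, with $\int_Q\xi_n\,\de y=0$, such that
\[
\int_QW(B+\xi_n)\,\de y+\int_Q\Phi(\nabla\varphi_n-\xi_n)\,\de y\to W^{**}(B).
\]
The first integral is at least $W^{**}(B)$. Hence it tends to $W^{**}(B)$, the sequence $\{\xi_n\}$ is bounded in $L^p$, and $\|\nabla\varphi_n-\xi_n\|_{L^1}\to0$.

Let $P$ be the $L^2$-orthogonal projection onto gradients of $Q$-periodic maps. Its entries are second-order Riesz transforms on the torus, so $P$ is bounded on $L^p$ and of weak type $(1,1)$. Write $P\xi_n=\nabla\phi_n$, with $\phi_n$ periodic and of zero average. Along a subsequence $\phi_n\wto\phi$ in $W^{1,p}$, and
\[
\xi_n-\nabla\phi_n=(\mathrm{Id}-P)(\xi_n-\nabla\varphi_n)\to0\quad\text{in measure}.
\]
Thus, along a further subsequence, $B+\xi_n$ and $B+\nabla\phi_n$ generate the same Young measure $\{\pi_y\}$. A Young measure generated by gradients bounded in $L^p$ satisfies, at a.e.~point, Jensen's inequality for nonnegative quasiconvex functions of $p$-growth \cite{KP}. Therefore
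\[
W^{**}(B)=\lim_n\int_QW(B+\xi_n)\,\de y\geq\int_Q\int_\X W\,\de\pi_y\,\de y\geq\int_QQW(B+\nabla\phi)\,\de y\geq QW(B),
\]
where the last inequality uses the periodicity of $\phi$.
\end{proof}

We measure the asymmetry of the surface energy by
\[
\kappa(x)\coloneqq\max_{M\neq0}\frac{\Phi(x,-M)}{\Phi(x,M)}\in\Big[1,\frac{\sqrt NC_0}{c_0}\Big],\qquad\beta(x)\coloneqq\frac{\kappa(x)}{1+\kappa(x)}.
\]
Thus $\sup_\Omega\beta<1$, and $\beta=\frac12$ if $\psi$ is even in $\lambda$.

\begin{theorem}[Recursive versus direct relaxation]\label{thm_comp}
Let $p>1$, $(W,\psi)\in\ED(p)$, and $L\geq1$. Endow $HSD_L^p(\Omega)$ with the strong $L^1$ convergence of $g$ and the weak $L^p$ convergence of $G_1,\dots,G_L$.
\begin{itemize}
\item[(i)] $I_L^p$ is the greatest sequentially lower semicontinuous functional on $HSD_L^p(\Omega)$ that does not exceed $E_L^\rec$.
\item[(ii)] For every $x\in\Omega$ and $B\in\X$,
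\begin{equation}\label{gap}
\big(1-\beta(x)^{L-1}\big)\Lambda(x,B)\leq\sup_{\bB\in\X^{L+1},\,B_L=B}\big(W_L(x,\bB)-H_L^\ac(x,\bB)\big)\leq\Lambda(x,B).
\end{equation}
\item[(iii)] If $L\geq2$, the following are equivalent:
\begin{itemize}
\item[(a)] $E_L^\rec=I_L^p$ on $HSD_L^p(\Omega)$;
\item[(b)] $E_L^\rec$ is sequentially lower semicontinuous;
\item[(c)] $QW(x,\cdot)$ is convex for a.e.~$x\in\Omega$.
\end{itemize}
When they hold, for a.e.~$x$ and all $\bB$,
\begin{equation}\label{explicit}
W_L(x,\bB)=H_L^\ac(x,\bB)=W^{**}(x,B_L)+\sum_{\ell=1}^L\Phi(x,B_{\ell-1}-B_\ell).
\end{equation}
\item[(iv)] $I_L^*=I_L^p$ on $HSD_L^p(\Omega)$ if and only if $L\leq2$. Consequently, $I_L^*=E_L^\rec$ on $HSD_L^p(\Omega)$ if and only if either $L=1$, or $L=2$ and \textup{(c)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Iterating \eqref{rec1} gives $H_L^\ac\leq W_L\leq f_L^\ac$. By \eqref{psik} and Theorem~\ref{thm_direct},
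\[
I_L^p=J_L^\ac\leq E_L^\rec\leq F_L^\ac\qquad\text{on }HSD_L^p(\Omega).
\]
The functional $J_L^\ac$ is lower semicontinuous by Theorem~\ref{thm_lsc}. Given $z\in HSD_L^p(\Omega)$ and $\eta>0$, the sequence of Proposition~\ref{prop_upper} converges to $z$ in $HSD_L^p(\Omega)$ and satisfies $E_L^\rec(z_n)\leq I_L^p(z)+\eta$. This proves (i).

(ii) We omit $x$. If $B_L=B$, we apply \eqref{rec1} $L-1$ times, and then \eqref{W1} and \eqref{H1prop}, to get
\[
W_L(\bB)\leq\sum_{\ell=1}^{L-1}\Phi(B_{\ell-1}-B_\ell)+H_1(B_{L-1},B)\leq\Psi_L^\ac(\bB)+H_1(B,B).
\]
Together with \eqref{sandwich}, this is the upper bound in \eqref{gap}.

For the lower bound put $r_k(A)\coloneqq W_k(A,B,\dots,B)-W^{**}(B)$. We claim that
\begin{equation}\label{rk}
r_k(A)\geq(1-\beta^{k-1})\Lambda(B)+\Phi(A-B)\qquad\text{for all }A\in\X,\ k\geq1.
\end{equation}
For $k=1$ this follows from \eqref{sandwich} and \eqref{W1}. Suppose that it holds for $k$. By \eqref{rec1} and \eqref{H1prop} we also have
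\begin{equation}\label{rk2}
r_k(A)\geq H_1(A,B)-W^{**}(B)\geq\Lambda(B)-\Phi(B-A)\geq\Lambda(B)-\kappa\,\Phi(A-B).
\end{equation}
Multiply \eqref{rk} by $\beta$ and \eqref{rk2} by $1-\beta$, and add. Since $\beta=(1-\beta)\kappa$, the terms containing $\Phi$ cancel, and $r_k\geq(1-\beta^k)\Lambda(B)$ on $\X$. Now \eqref{rec2} gives \eqref{rk} for $k+1$.

From \eqref{rk} and \eqref{H1prop} we obtain
\begin{equation}\label{gapA}
(W_L-H_L^\ac)(A,B,\dots,B)\geq(1-\beta^{L-1})\Lambda(B)+W^{**}(B)-\big(H_1(A,B)-\Phi(A-B)\big).
\end{equation}
By Lemma~\ref{lem_defect}(i), the supremum over $A$ of the right-hand side is $(1-\beta^{L-1})\Lambda(B)$.

(iii) Statements (a) and (b) are equivalent by (i). If (c) holds, then $QW(x,\cdot)=W^{**}(x,\cdot)$ and $\Lambda(x,\cdot)=0$ for a.e.~$x$. Then \eqref{gap} and \eqref{sandwich} give \eqref{explicit}, and (a) follows.

Conversely, assume (a) and apply it to $g(x)=Ax$ and $G_1=\dots=G_L=B$, where $A$ and $B$ have rational entries. Since $W_L\geq H_L^\ac$, for a.e.~$x$ the left-hand side of \eqref{gapA} vanishes for all such $A$ and $B$. The right-hand side is continuous in $A$ by \eqref{H1prop}, so $(1-\beta(x)^{L-1})\Lambda(x,B)\leq0$. As $L\geq2$, we get $\Lambda(x,B)=0$. By Lemma~\ref{lem_defect}(ii), $QW(x,B)=W^{**}(x,B)$ for all rational $B$. Both envelopes are continuous in $B$, and (c) follows.

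(iv) If $L\leq2$, then $\Sigma_L^*=\Sigma_L^\ac$, and we apply Theorem~\ref{thm_direct}. If $L\geq3$, fix $M\neq0$ and $t>0$, and let $z$ be given by $g(x)=tMx$, $G_2=tM$, and $G_\ell=0$ for $\ell\neq2$. We use \eqref{sandwich}, and for $\Psi_L^*$ we assign $tM$ to the single label $(1,0,1,0,\dots,0)$. This gives
\[
I_L^*(z)\leq\int_\Omega\big(W(x,0)+t\,\Phi(x,M)\big)\,\de x,\qquad I_L^p(z)\geq t\int_\Omega\big(2\Phi(x,M)+\Phi(x,-M)\big)\,\de x.
\]
Hence $I_L^*(z)<I_L^p(z)$ for large $t$. The last assertion follows from $I_L^*\leq I_L^p\leq E_L^\rec$, from \eqref{W1}, and from (iii).
\end{proof}

\begin{remark}
Condition (c) holds if $W(x,\cdot)$ is convex, and it holds for every $W$ if $\min\{d,N\}=1$. Formula \eqref{explicit} has the same structure as the one found in \cite[Section~3.3]{BMMOZ} for convex $W$ and the noncoercive density $|\lambda\cdot\nu|$.

The proof also explains the gap. By Lemma~\ref{lem_defect}(i), large disarrangements can absorb, at almost no extra cost, the incompatibility of the oscillations that bring $W$ down to $W^{**}$. The direct relaxation can use the disarrangements of any level for this purpose. The recursion freezes $G_L$ after its first step, and so cannot use those of the coarser levels.
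\end{remark}

\subsection{Two explicit examples}

Let $d=N\geq2$, $W(A)=\operatorname{dist}^2(A,SO(N))$, and $\psi(\lambda,\nu)=|\lambda|$, so that $(W,\psi)\in\ED(2)$. The zero matrix is the barycentre of the Haar measure on $SO(N)$, and hence $W^{**}(0)=0$. For $\varphi\in C_c^\infty(Q;\R^N)$, the rigidity estimate of \cite{FJM} provides $R\in SO(N)$ such that
\[
C\int_QW(\nabla\varphi)\,\de y\geq\int_Q|\nabla\varphi-R|^2\,\de y\geq|R|^2=N,
\]
with $C$ independent of $\varphi$. Thus $QW(0)>0$, and $\Lambda(0)>0$ by Lemma~\ref{lem_defect}. For every $L\geq2$, the recursive energy is therefore not lower semicontinuous and differs from $I_L^2$. The largest gap between the densities at $B_L=0$ lies between $(1-2^{1-L})\Lambda(0)$ and $\Lambda(0)$.

\smallskip

The second example shows the effect of singular partial limits. Let $d=N=1$ and $\psi(\lambda,\nu)=|\lambda|$, so that $\Phi=|\cdot|$ and $QW=W^{**}$. We claim that
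\begin{align}
H_L^\ac(x,\bB)&=W^{**}(x,B_L)+\sum_{\ell=1}^L|B_{\ell-1}-B_\ell|,\notag\\
H_L^*(x,\bB)&=W^{**}(x,B_L)+\max_{0\leq\ell\leq L}\big(|B_0-B_\ell|+|B_\ell-B_L|\big).\label{maxformula}
\end{align}
By \eqref{sandwich} and \eqref{Psibounds}, we only need to show that $\Psi_L^*(\bB)\leq m$, where $m$ is the maximum in \eqref{maxformula}. Put $y_\ell\coloneqq B_\ell-B_L$ and $m_\pm\coloneqq(m\pm y_0)/2\geq0$. Since $m\geq|2y_\ell-y_0|$, we have $-m_-\leq y_\ell\leq m_+$. Hence $y_\ell=\alpha_\ell^+m_+-\alpha_\ell^-m_-$ for some $\alpha^\pm\in[0,1]^{L+1}$ with $\alpha_0^\pm=1$ and $\alpha_L^\pm=0$. Such vectors are convex combinations $\alpha^\pm=\sum_\sigma a_\sigma^\pm\sigma$ of the labels in $\Sigma_L^*$. The numbers $Z_\sigma\coloneqq a_\sigma^+m_+-a_\sigma^-m_-$ satisfy the constraints in \eqref{Psi}, and $\sum_\sigma|Z_\sigma|\leq m_++m_-=m$. This proves the claim.

For instance, let $\Omega=(0,1)$, $W(A)=A^2$, $L=3$, and $z=(x,0,1,0)$. Then
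\[
E_3^\rec(z)=I_3^\ac(z)=3,\qquad I_3^*(z)=1.
\]
To reach the value $1$, approximate $g$ by increasing step functions $g_{n_1}$, each of these by increasing continuous piecewise affine functions $g_{n_1,n_2}$, and each of the latter by increasing step functions, all with values in $[0,1]$. The partial limit $\lim_{n_2}\nabla g_{n_1,n_2}=Dg_{n_1}$ is purely atomic, and the jumps are paid for once rather than three times.

\section{Conclusions and outlook}\label{sec_concl}

For $p>1$, Theorems~\ref{thm_direct} and~\ref{thm_comp} answer the questions of \cite[Section~4]{BMMOZ}. The direct relaxation is an integral functional for any number of levels, and its bulk density is obtained from $W$ and $\Phi$ by one cell problem. The recursive energy is an upper bound for it. When the partial limits are functions and $L\geq2$, this bound is exact precisely when $QW$ is convex almost everywhere. In general, by \eqref{gap}, the error $E_L^\rec-I_L^p$ is at most $\int_\Omega(QW-W^{**})(x,G_L)\,\de x$, whatever the number of levels.

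For $L\geq3$, the choice of convergence is part of the model. Requiring the partial limits to be functions charges the disarrangements of each level separately. Allowing singular measures lets the same jumps serve several levels, as \eqref{maxformula} shows.

Two extensions are not covered by our arguments. If $p=1$, the finest gradients can concentrate, and the truncation in Step~2 of the proof of Theorem~\ref{thm_lsc} fails; the recession function of $W$ should then enter the singular part. If $\psi$ is not coercive, the $L^1$ estimate in the proof of Lemma~\ref{lem_defect}(ii) is lost, and the criterion for equality may depend on the jumps that cost no energy.

\end{document}
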